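# Exact Limits of Bounded Prediction for Individual Topological Treatment Effects under Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal bands for individual treatment effects are often unbounded when overlap is weak. We determine when this can be avoided without changing the target population. Consider $n$ i.i.d. unconfounded units with unrestricted outcomes in a normed space. Let $W_i$ be the inverse-probability weight of unit $i$ if it receives its less likely treatment, and zero otherwise. An almost surely bounded prediction set with marginal coverage at least $1-\alpha$ under every outcome law exists if and only if

$$
E\max_{i\le n+1}W_i\le (n+1)\alpha .
$$

When this fails, we find the exact smallest bound on the share of unbounded predictions that a possibly randomized procedure can guarantee for almost every sample. We also bracket the optimal average share. The exact results extend to covariate shift. They extend to bounded summaries, such as persistence silhouettes, when boundedness is replaced by shrinking with the observed outcomes.

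We then construct a conformal band with no tuning parameter that has finite-sample coverage given the propensity score or a lower bound on it. With a known propensity score, it attains the optimal share with high probability, up to an $O(n^{-1/2})$ change in $\alpha$. For atomless scores and fixed $\alpha\le1/2$, its threshold is calibrated at the minimax rate in every design, without moment conditions on the weights.

## 1. Introduction

A prediction band for a new individual is useful only if it excludes something. Souto and Diamantis (2026) construct bands for the individual topological treatment effect (ITTE), the difference between a unit's two potential persistence silhouettes. Their work builds on the mean-effect framework of Kim and Lee (2026) and on weighted conformal prediction (Tibshirani et al., 2019; Lei and Candès, 2021). The bands have finite-sample coverage, but about 58% to 61% of them are unbounded in the authors' weak-overlap experiments.

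Overlap weighting (Li et al., 2018) lowers this share by changing the population to which the guarantee applies. Souto and Diamantis leave open whether informative prediction is possible for the original population without ad hoc clipping of the weights. This raises two questions. How much of the unboundedness is forced on every valid procedure, and how can the rest be removed?

Several lines of work bear on these questions.

- Ying et al. (2024) study how often weighted conformal intervals are finite, and Wang and Goel (2026) analyze weight clipping.
- Li (2026) proves finite-sample optimality under covariate shift when validity is required over a class larger than the i.i.d. laws. The optimal expected volume there can be infinite.
- Yang et al. (2024) and Tao et al. (2026) give impossibility results for distribution-free prediction. Our positive results use a known propensity score or known restrictions on it.
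- Pournaderi (2026) shows that root-$n$ behavior of the weighted score process requires square-integrable weights.

To our knowledge, the attainable combinations of coverage and boundedness at a given sample size have not been determined.

The main contribution is an exact description of these combinations for every design and every $n$ (Theorem 1 and Corollary 2). The lower bound applies to all procedures, including those that know the covariate distribution. It identifies the whole worst-case distribution of conditional miscoverage, so it settles marginal and training-conditional guarantees together. Wilks's (1941) sample-size formula is the special case of constant weights. The threshold in the abstract is closely related to the largest-weight diagnostic proposed for importance sampling by Chatterjee and Diaconis (2018).

The second contribution is a practical band (Theorems 5 and 6). It uses the covariates of both arms to compute the expected largest weight. When that quantity is small enough, a slightly reduced error budget pays for replacing every infinite conformal quantile by the largest calibration score. Otherwise the band is left unbounded with a probability dictated by the frontier. In both cases the target is the full population.

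The results have limits. The lower bounds are worst-case over outcome laws, and structural assumptions on the outcomes can circumvent them. The frontier is exact for the share guaranteed in almost every sample. For the share averaged over samples we prove upper and lower bounds that need not coincide. The band combines the two arms through a union bound, and we do not claim that it is the shortest valid band.

Section 2 gives the setup. Section 3 develops the frontier, and Section 4 constructs the band. Section 5 treats extensions and worked designs, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem setup and estimands

### 2.1 Observed data and causal assumptions

Let $(X_i,A_i,Y_i^0,Y_i^1)$, $i=1,\ldots,N$, be i.i.d., where $N=n+1\ge2$. We observe $\mathcal D_n=(X_i,A_i,Y_i)_{i\le n}$, with $Y_i=Y_i^{A_i}$, and the covariates $X_N$ of a new unit. The prediction target is $\delta=Y_N^1-Y_N^0$.

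Unless stated otherwise, $(Y^0,Y^1)\perp A\mid X$, and $e_a(x)=P(A=a\mid X=x)$ is positive for $a=0,1$. The *design* is the pair $(P_X,e_1)$. An *outcome law* is any conditional law of $(Y^0,Y^1)$ given $X$.

Outcomes lie in a Borel subset $\mathcal Y$ of a separable Banach space, and $0\in\mathcal Y$. For the ITTE, $Y^a$ is the potential silhouette in $C(T)$, with $T$ a compact filtration interval and the supremum norm. The empty diagram has silhouette zero. A single bar $(t_0-s,t_0+s)$ with $t_0\in T$ has a silhouette of norm $s$. Thus $\mathcal Y$ is unbounded when bars are unrestricted. Section 3.2 covers the bounded case, which includes filtrations with nonnegative birth times.

### 2.2 Prediction procedures and the unbounded share

A *procedure* returns a set $C=C(\mathcal D_n,X_N,\xi)$, where $\xi$ is an independent random seed drawn for the new unit. We assume that $\{\delta\in C\}$ and the radius $\operatorname{rad}C=\sup_{y\in C}\|y\|$ are measurable. Define

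$$
\mathrm{Mis}=P(\delta\notin C\mid\mathcal D_n),\qquad
\mathrm{Unb}=P(\operatorname{rad}C=\infty\mid\mathcal D_n).
$$

These are the fractions of the population that a given sample leaves uncovered and leaves with an unbounded prediction.

A procedure is *valid at level* $\alpha\in(0,1)$ if $E\,\mathrm{Mis}\le\alpha$ under every outcome law. It *guarantees share* $U$ if $\mathrm{Unb}\le U$ almost surely under every outcome law.

### 2.3 The largest weight

Let $p(x)=\min\{e_0(x),e_1(x)\}$, and let $a_*(x)$ be an arm attaining the minimum. Put

$$
W_i=\frac{\mathbf 1\{A_i=a_*(X_i)\}}{p(X_i)},\qquad M=\max_{i\le N}W_i .
$$

Then $EW_i=1$. Let $w^\downarrow$ be the decreasing quantile function of $W$. For $B\in(0,\infty]$ define

$$
u(B)=E(W-B)_+=E\{1-Bp(X)\}_+,\qquad
\alpha_n(B)=\frac{E(M\wedge B)}{N},\qquad
H_B(v)=\int_0^v\{w^\downarrow(s)\wedge B\}\,ds .
$$

As $B$ grows, $u$ decreases continuously from one to zero and $\alpha_n$ increases continuously from zero to

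$$
\alpha_n^*=\frac{EM}{N}.
$$

Both are strictly monotone while $u>0$.

Let $V\sim\mathrm{Beta}(1,n)$, so that $P(V>s)=(1-s)^n$. The minimum of $N$ uniform variables has density $N(1-s)^n$, and therefore

$$
EH_B(V)=\int_0^1(1-s)^n\{w^\downarrow(s)\wedge B\}\,ds=\alpha_n(B).\tag{1}
$$

Let $\Lambda(v)$ be the integral over $[0,v]$ of the quantile function of $p(X)$. Substituting $s=\Lambda(v)$ in (1) gives

$$
\alpha_n^*=\int_0^1\{1-\Lambda(v)\}^n\,dv.\tag{2}
$$

In particular, $\alpha_n^*\to0$ for every design.

## 3. The frontier between coverage and boundedness

### 3.1 The exact frontier

Consider the following rule $C_B$. At covariate value $x$, with probability $\min\{1,Bp(x)\}$, return the closed ball about zero of radius $2\max_{i\le n}\|Y_i\|$. Otherwise return the whole space.

**Theorem 1 (Worst-case conditional miscoverage).** *Suppose that $\mathcal Y$ is unbounded. Fix a design, $n\ge1$ and $B\in(0,\infty]$.*

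*(a) Under every outcome law, $C_B$ has $\mathrm{Unb}=u(B)$, and its $\mathrm{Mis}$ is stochastically no larger than $H_B(V)$.*

*(b) For every procedure and every $\varepsilon>0$ there are an outcome law and a variable $V\sim\mathrm{Beta}(1,n)$, defined jointly with the data, such that with probability at least $1-\varepsilon$,*

$$
\mathrm{Unb}>u(B)\quad\text{or}\quad \mathrm{Mis}\ge H_B(V)-\varepsilon .
$$

The proof is given in Appendix A.2. The unfavorable law places very large outcomes on the less likely arm, with the largest going to the units that are hardest to observe. Among units with weight above $B$ the order is random, so a procedure gains nothing by choosing which of them to leave unbounded.

**Corollary 2 (Exact feasibility).** *Under the conditions of Theorem 1, the following hold.*

*(a) A procedure that is valid at level $\alpha$ and guarantees share $u(B)$ exists if and only if $\alpha\ge\alpha_n(B)$. In particular, a valid and almost surely bounded procedure exists if and only if $\alpha\ge\alpha_n^*$.*

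*(b) Let $0<\gamma<1$. A procedure that guarantees share $u(B)$ and satisfies $P(\mathrm{Mis}>\alpha)\le\gamma$ under every outcome law exists if and only if $H_B(1-\gamma^{1/n})\le\alpha$.*

The smallest share that a valid procedure can guarantee is therefore

$$
U_n(\alpha)=
\begin{cases}
0,&\alpha\ge\alpha_n^*,\\
E(W-B)_+\ \text{ where }\ E(M\wedge B)=N\alpha,&\alpha<\alpha_n^* .
\end{cases}\tag{3}
$$

Below the threshold, the optimal rule has effective weights $W\wedge B$. Clipping thus arises as the solution of the problem. The design determines the clipping level, and the clipped mass is exactly the share of the population that receives an unbounded prediction.

### 3.2 Bounded topological summaries

When silhouettes have a known envelope, any band can be made finite by intersecting it with the corresponding support. This does not remove the obstruction. A band of that kind stays wide even when all observed outcomes are tiny.

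**Corollary 3 (Bounded outcomes).** *Suppose, in place of unboundedness, that $\mathcal Y$ contains nonzero elements of arbitrarily small norm. Let $\omega$ be nondecreasing, with $\omega(s)\ge2s$ and $\omega(s)\to0$ as $s\to0$. Theorem 1 and Corollary 2 remain true when the event $\{\operatorname{rad}C=\infty\}$ is replaced by*

$$
\Big\{\operatorname{rad}C>\omega\big(\max_{i\le n}\|Y_i\|\big)\Big\}.
$$

The frontier does not depend on $\omega$, however slowly it tends to zero.

### 3.3 The average unbounded share

Simulation studies usually report $E\,\mathrm{Unb}$. Let $\overline U_n(\alpha)$ be the infimum, over procedures valid at level $\alpha$, of the supremum of $E\,\mathrm{Unb}$ over outcome laws.

**Theorem 4 (Average share).** *If $\mathcal Y$ is unbounded, then*

$$
\max\Big\{\tfrac12U_n(7\alpha),\ u(N\alpha)-\alpha-\sqrt\alpha\Big\}
\le\overline U_n(\alpha)\le U_n(\alpha)\le u(N\alpha).
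$$

The proof is given in Appendix A.3. Uniformly over designs and sample sizes, both optimal shares are within $\alpha+\sqrt\alpha$ of

$$
u(N\alpha)=E\{1-N\alpha\,p(X)\}_+ .
$$

## 4. Conformal prediction at the frontier

The rule $C_B$ settles feasibility, but choosing $B$ requires the covariate distribution, and the radius is crude. This section removes both drawbacks.

### 4.1 Construction

Let outcomes lie in $C(T)$. Fix centers $\widehat\mu_a(t,x)$ and positive scales $\widehat s_a(t,x)$ that are jointly measurable and continuous in $t$. If they are fitted on independent training data, all statements are conditional on those data and $n$ is the calibration size. We use the scores of Souto and Diamantis,

$$
S_i^a=\sup_{t\in T}\frac{|Y_i^a(t)-\widehat\mu_a(t,X_i)|}{\widehat s_a(t,X_i)},\qquad S_i=S_i^{A_i},
$$

and write $\Omega_i=1/e_{A_i}(X_i)$.

For a new covariate value $x$, set $X_N=x$. Let $\widetilde W_1,\ldots,\widetilde W_N$ be independent auxiliary variables, with $\widetilde W_j$ equal to $1/p(X_j)$ with probability $p(X_j)$ and zero otherwise. Write $\widetilde M$ for their maximum and $\widetilde E$ for expectation with the covariates fixed.

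These expectations need no simulation. If $p_{(1)}\le\cdots\le p_{(N)}$ are the ordered values of $p(X_j)$, then $\widetilde M$ places mass $p_{(j)}\prod_{i<j}(1-p_{(i)})$ at $1/p_{(j)}$ and the remaining mass at zero. In particular,

$$
\widehat m:=\widetilde E\widetilde M=\sum_{j=1}^N\prod_{i<j}(1-p_{(i)}).
$$

**Case 1: $\widehat m\le N\alpha$.** Let $B\ge0$ solve $\widetilde E(\widetilde M\vee B)=N\alpha$, and put

$$
\widehat q=\min\Big\{q\ge0:\ \sum_{i\le n}\Omega_i\mathbf 1\{S_i>q\}\le\big(B-1/p(x)\big)_+\Big\}.\tag{4}
$$

**Case 2: $\widehat m>N\alpha$.** Let $B$ solve $\widetilde E(\widetilde M\wedge B)=N\alpha$. Put $\widehat q=\max_{i\le n}S_i$ with probability $\min\{1,Bp(x)\}$, and $\widehat q=\infty$ otherwise.

In each case the solution $B$ exists and is unique. The band is

$$
\widehat C(x)(t)=\big[\widehat\mu_1(t,x)-\widehat\mu_0(t,x)\ \pm\ \widehat q\,\{\widehat s_1(t,x)+\widehat s_0(t,x)\}\big],\qquad t\in T.\tag{5}
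$$

The positive part in (4) ensures that $\widehat q\le\max_iS_i$, however large the new unit's weight is. The equation for $B$ charges for this by lowering the budget from $N\alpha$ to $N\alpha-\widetilde E(\widetilde M-B)_+$.

### 4.2 Coverage and adaptation

**Theorem 5 (Finite-sample coverage and near-optimal share).**

*(a) Let the units be i.i.d., and let the band be computed from any positive functions $e_0,e_1$ satisfying*

$$
P(A=a\mid X,Y^0,Y^1)\ge e_a(X),\qquad a=0,1.\tag{6}
$$

*Then $P\{\delta(t)\in\widehat C(X_N)(t)\text{ for all }t\in T\}\ge1-\alpha$.*

*(b) Suppose that treatment is unconfounded and $e_0,e_1$ are the true propensities. Let $1/N<\varepsilon<\alpha$. With probability at least*

$$
1-\exp\Big\{-\frac{(N\varepsilon-1)^2}{2N\alpha}\Big\},
$$

*the band has $\mathrm{Unb}\le U_n(\alpha-\varepsilon)$. If $\alpha-\varepsilon\ge\alpha_n^*$, then on the same event the band is bounded at every $x$.*

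The proof is given in Appendix A.4. Part (a) allows hidden confounding within the bounds (6), in the spirit of Jin et al. (2023).

Part (b) contrasts with ordinary weighted calibration. By Lemma 10 of Souto and Diamantis, if the weights are essentially unbounded, then every calibration sample leaves a positive share of their bands unbounded. For any fixed design and $\alpha$, the band (5) is bounded at all covariate values except with a probability exponentially small in $n$.

### 4.3 Accuracy of the threshold

Boundedness does not require an asymptotically larger threshold. Let

$$
R(q)=P(S^0>q)+P(S^1>q),\qquad R(\infty)=0 .
$$

The population version of the union-bound band uses a threshold solving $R(q)=\alpha$. Define

$$
\sigma_n=\frac1N\,E\Big(\sum_{i\le N}\Omega_i^2\Big)^{1/2}.
$$

**Theorem 6 (Minimax calibration in every design).** *Suppose that treatment is unconfounded with known propensities.*

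*(a) If $S^0$ and $S^1$ are atomless, then $E|R(\widehat q)-\alpha|\le10\sigma_n$. Moreover, $\sigma_n\to0$.*

*(b) Let $\alpha\le1/2$. For any threshold $\check q$ computed from $(X_i,A_i,S_i)_{i\le n}$, $X_N$ and a seed, there is an atomless conditional law of the scores under which $E|R(\check q)-\alpha|\ge\alpha\sigma_n/64$.*

The proof is given in Appendix A.5. When $E\Omega^2<\infty$, the rate is $n^{-1/2}$. Otherwise the same procedure attains the slower optimal rate without being told how heavy the tails are.

## 5. Extensions and worked designs

### 5.1 Unknown designs

The rule $C_\infty$ uses neither the propensity score nor the covariate distribution. Applying Corollary 2(a) to each design separately gives the following.

**Corollary 7 (Families of designs).** *Suppose that $\mathcal Y$ is unbounded. An almost surely bounded procedure that is valid at level $\alpha$ throughout a family of designs exists if and only if $\alpha$ is at least the supremum of $\alpha_n^*$ over the family.*

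If it is known only that $p\ge\epsilon$, with $0<\epsilon\le1/2$, then (2) gives the threshold $\{1-(1-\epsilon)^N\}/(N\epsilon)$.

### 5.2 Covariate shift

Suppose that calibration covariates follow $P_X$, the new covariate follows $Q_X\ll P_X$, and the conditional law of the response is common to both.

**Proposition 8 (Covariate shift).** *Theorems 1 and 4 and Corollaries 2 and 3 hold for prediction of the new response, with $W=w(X)$ and $w=dQ_X/dP_X$. The rule $C_B$ now returns the ball of radius $\max_i\|Y_i\|$ with probability $\min\{1,B/w(x)\}$.*

When $W\equiv1$ and $B=\infty$, Corollary 2 gives the familiar conditions $\alpha\ge1/(n+1)$ and $(1-\alpha)^n\le\gamma$.

### 5.3 Three designs

The following values are calculated from the formulas above, with $\alpha=0.05$.

*A balanced trial.* If $p\equiv1/2$, then $\alpha_n^*=2(1-2^{-N})/N$. Bounded prediction is possible exactly when $n\ge39$, and (5) achieves this. Separate calibration of the arms at error $0.025$ needs 39 units in each arm.

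*Propensities approaching zero and one.* If $e_1(X)$ is uniform on $(0,1)$, then

$$
\alpha_n^*=\int_0^1(1-v^2/4)^n\,dv\sim\Gamma(1/2)\,n^{-1/2}.
$$

About 1,256 units are necessary and sufficient. More generally, if $P\{p(X)\le s\}\asymp s^\beta$ near zero, then $\alpha_n^*\asymp n^{-\beta/(1+\beta)}$.

*A large poorly observed stratum.* Suppose that $p=0.01$ for 40% of the population and $p=1/2$ for the rest. At $n=250$, equation (3) gives $B\approx18.6$ and $U_n(\alpha)\approx0.33$. No valid procedure can guarantee bounded predictions for appreciably more than two thirds of this population. Doing so for everyone requires $n\ge1{,}999$.

## 6. Conclusion

The expected largest inverse-probability weight decides whether individual effects admit bounded distribution-free prediction for the full population. When it is at most $(n+1)\alpha$, unbounded bands can be eliminated. When it is larger, equation (3) gives the exact share that must be conceded. A conformal band computed from the observed covariates and propensities adapts to both regimes.

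Two questions remain. The first is the exact value of $\overline U_n(\alpha)$, which Theorem 4 only brackets. The second is how the frontier changes under smoothness assumptions that permit extrapolation into regions of poor overlap.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cauchois, M., Gupta, S., Ali, A. and Duchi, J. C. (2024). Robust validation: confident predictions even when distributions shift. *J. Amer. Statist. Assoc.* 119.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Jin, Y., Ren, Z. and Candès, E. J. (2023). Sensitivity analysis of individual treatment effects: a robust conformal inference approach. *Proc. Natl. Acad. Sci.* 120.

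Kim, K. and Lee, H. (2026). Topological causal effects. arXiv:2603.02289.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B* 83.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113.

Li, Z. (2026). Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32.

Myerson, R. B. (1981). Optimal auction design. *Math. Oper. Res.* 6.

Pournaderi, M. (2026). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.

Souto, H. G. and Diamantis, I. (2026). Uncertainty quantification for topological treatment effects. arXiv:2610.41593.

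Tao, C., Zhou, Z. and Yang, Y. (2026). Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS* 32.

Wang, J. and Goel, S. (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *J. R. Stat. Soc. B* 86.

Ying, M., Guo, W., Khamaru, K. and Hung, Y. (2024). Informativeness of weighted conformal prediction. arXiv:2405.06479.

## Appendix A. Deferred proofs

### A.1 A common form for the lower bounds

In a *weighted problem*, labels $Z_1,\ldots,Z_n$ follow a law $P$, and an independent new label $Z'$ follows $Q$, where $dQ/dP=w$. Each label independently receives a response from a common kernel. Covariate shift has this form with $Z=X$.

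For the causal problem take $Z=(X,A)$ and $w(Z)=W$. Then $Q$ is the law of $(X,a_*(X))$. Consider any kernel that gives response zero where $w=0$. Draw $Y^{a_*(X)}$ from this kernel at the label $(X,a_*(X))$, and set the other potential outcome to zero. This defines an outcome law. Under it, the observed data follow the weighted problem, and $\|\delta\|$ is the norm of the new response.

The proofs of Theorems 1(b) and 4 use only such kernels. They infer noncoverage only when the norm of the new response exceeds $\operatorname{rad}C$. Hence they apply to both settings.

### A.2 The exact frontier

The upper bound combines Wilks's Beta law with a Neyman–Pearson bound, a pairing related to Cauchois et al. (2024). The lower bound hides large outcomes in rare events, as in Bahadur and Savage (1956). Its randomized ordering resembles the ironing of Myerson (1981).

**Proof of Theorem 1(a).** Let $\phi(x)=\min\{1,Bp(x)\}$. Then $\mathrm{Unb}=1-E\phi(X)=u(B)$, and $E(W\wedge B\mid X)=\phi(X)$.

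For fixed $t\ge0$ put

$$
g_t(x)=P\{\max(\|Y^0\|,\|Y^1\|)>t\mid X=x\},\qquad \overline F(t)=P(\|Y\|>t).
$$

Given $(X,Y^0,Y^1)$, an arm of largest norm is observed with probability at least $p(X)$. The variable $G=g_t(X)\mathbf 1\{W>0\}$ therefore takes values in $[0,1]$ and satisfies

$$
EG=E\{p(X)g_t(X)\}\le\overline F(t).
$$

Among $[0,1]$-valued variables with a given mean, $E\{(W\wedge B)G\}$ is largest when $G$ is concentrated on the largest values of $W$. Thus

$$
E\{\phi(X)g_t(X)\}=E\{(W\wedge B)G\}\le H_B(\overline F(t)).
$$

The ball of radius $2t$ contains $\delta$ whenever both potential outcomes have norm at most $t$. It follows that $\mathrm{Mis}\le H_B\{\overline F(\max_i\|Y_i\|)\}$.

The randomized probability transform gives independent uniform variables $\upsilon_i\ge\overline F(\|Y_i\|)$. Hence $\mathrm{Mis}\le H_B(\min_i\upsilon_i)$, and $\min_i\upsilon_i\sim\mathrm{Beta}(1,n)$. ∎

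**Proof of Theorem 1(b).** We work in the weighted problem.

*Step 1: ranks.* Let $b=P(W>B)$. Give each label an independent uniform variable $\zeta$, and define its rank by

$$
\Theta=
\begin{cases}
b\,\zeta,&w(Z)>B,\\
P(W>z)+\zeta P(W=z),&w(Z)=z\le B.
\end{cases}
$$

Under $P$, the rank is uniform on $(0,1)$, and $W=w^\downarrow(\Theta)$ almost surely on $\{\Theta>b\}$. So $V=\min_{i\le n}\Theta_i$ is $\mathrm{Beta}(1,n)$.

Let $\Theta'$ be the rank of the new label. We claim that for any function $\varphi$ with values in $[0,1]$ and $E\{1-\varphi(Z')\}\le u(B)$,

$$
E\big[\varphi(Z')\mathbf 1\{\Theta'<v\}\big]\ge H_B(v),\qquad 0\le v\le1.\tag{7}
$$

For $v<b$, the left side equals

$$
\frac vb\,E\big[\varphi(Z')\mathbf 1\{w(Z')>B\}\big]\ge\frac vb\,\{Q(w>B)-u(B)\}=Bv=H_B(v).
$$

For $v\ge b$, it is at least

$$
P(\Theta'<v)-u(B)=\int_0^vw^\downarrow(s)\,ds-u(B)=H_B(v).
$$

This proves (7).

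*Step 2: levels.* The function $H_B$ is continuous, is at most one, and is constant beyond $P(W>0)$. Fix an integer $m\ge2/\varepsilon$, and choose

$$
P(W>0)=v_0>v_1>\cdots>v_m=0\quad\text{with}\quad H_B(v_{k-1})-H_B(v_k)\le1/m .
$$

Give a label the level $L=\#\{k<m:\Theta<v_k\}$. Then $L>k$ exactly when $\Theta<v_k$, and labels of weight zero have level zero. For $L^*=\max_{i\le n}L_i$ we have

$$
H_B(v_{L^*})\ge H_B(V)-1/m.\tag{8}
$$

*Step 3: outcomes.* A label of level $k$ receives the response $y_k$. We take $y_0=0$ and choose $y_1,\ldots,y_m\in\mathcal Y$ recursively, with strictly increasing norms.

The joint law of labels, levels and seed does not depend on these choices. On $\{L^*=k\}$, the set $C$ depends on the responses only through $y_0,\ldots,y_k$. Since $\mathcal Y$ is unbounded, we can take $y_{k+1}$ so large that

$$
P\{L^*=k,\ \|y_{k+1}\|\le\operatorname{rad}C<\infty\}\le\frac{\varepsilon^2}{2m}.
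$$

Let $F$ be the union of these events over $k<m$. By Markov's inequality, $P(F\mid\mathcal D_n)\le\varepsilon/2$ with probability at least $1-\varepsilon$.

*Step 4: miscoverage.* The data determine $L^*$. Off $F$, a bounded set misses the new response whenever $\Theta'<v_{L^*}$.

Let $\varphi(z)$ be the probability, over the seed, that $C$ is bounded at the new label $z$ for the given data. On $\{\mathrm{Unb}\le u(B)\}$ this function satisfies the hypothesis of (7). On that event, (7) and (8) give

$$
\mathrm{Mis}\ge H_B(v_{L^*})-P(F\mid\mathcal D_n)\ge H_B(V)-\frac1m-P(F\mid\mathcal D_n).
$$

Together with Step 3, this proves the claim. ∎

**Proof of Corollary 2.** Sufficiency in both parts follows from Theorem 1(a), equation (1), and $P(V>1-\gamma^{1/n})=\gamma$.

For necessity in (a), Theorem 1(b) gives an outcome law with $E\,\mathrm{Mis}\ge\alpha_n(B)-2\varepsilon$. Let $\varepsilon\to0$.

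For (b), suppose that $H_B(1-\gamma^{1/n})>\alpha$. By continuity there is $v<1-\gamma^{1/n}$ with $H_B(v)>\alpha$. For small $\varepsilon$, Theorem 1(b) then gives

$$
P(\mathrm{Mis}>\alpha)\ge(1-v)^n-\varepsilon>\gamma .\qquad∎
$$

**Proof of Corollary 3.** The ball returned by $C_B$ has radius at most $\omega(\max_i\|Y_i\|)$, so the upper bound is unchanged.

In Step 3 above, choose nonzero $y_m,y_{m-1},\ldots,y_1$ in that order, with $\omega(\|y_k\|)<\|y_{k+1}\|$. This inequality also holds for $k=0$, since $\omega(0)=0$. A set of radius at most $\omega(\|y_{L^*}\|)$ then misses every response of higher level. Step 4 applies with $F$ empty. ∎

**Proof of Proposition 8.** The lower bounds are covered by Appendix A.1. For the upper bound, $\mathrm{Unb}=E_Q(1-B/w)_+=u(B)$. At $t=\max_i\|Y_i\|$,

$$
\mathrm{Mis}=E_P\big[(W\wedge B)\mathbf 1\{\|Y\|>t\}\big]\le H_B(\overline F(t)).
$$

The rest of the proof of Theorem 1(a) is unchanged. ∎

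### A.3 The average share

**Proof of Theorem 4.** The upper bounds follow from (3) and $\alpha_n(N\alpha)\le\alpha$.

*The multiplicative bound.* Assume $U_n(7\alpha)>0$, and choose $B$ with $\alpha_n(B)=7\alpha$. Suppose that a valid procedure has $E\,\mathrm{Unb}\le u(B)/2$ under every outcome law. By Markov's inequality, $\mathrm{Unb}\le u(B)$ with probability at least $1/2$.

Let $v$ be the median of $V$. Since $H_B$ is nondecreasing, Theorem 1(b) with $\varepsilon\to0$ gives

$$
\alpha\ge E[H_B(V)\mathbf 1\{V\le v\}].
$$

The ratio $H_B(s)/s$ is nonincreasing, and $nv\le\log2$. Therefore

$$
\frac{E[H_B(V)\mathbf 1\{V\le v\}]}{EH_B(V)}\ge\frac{E[V\mathbf 1\{V\le v\}]}{EV}
=1-\frac{1+nv}{2}\ge\frac{1-\log2}{2}>\frac17 .
$$

As $EH_B(V)=7\alpha$, this is a contradiction.

*The additive bound.* We use Ramsey's theorem to prevent the procedure from reading ranks off the sizes of the outcomes. This device is familiar from Moran et al. (1985).

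Work in the weighted problem with a valid procedure. Let $B=N\alpha$, $G=\{w>B\}$, $b=P(G)$ and $\kappa=Q(G)$. We may assume $b>0$. Responses will be zero off $G$. Let $K\sim\mathrm{Bin}(n,b)$ count the calibration labels in $G$.

Let $\ell$ be a set of positive integers whose size is a possible value of $K$. Write $P_\ell$ for the experiment conditioned on $K=|\ell|$, in which those $K$ labels receive the responses $(y_k)_{k\in\ell}$ in uniformly random order.

Fix $\eta>0$. Only finitely many sets $\ell$ have a given maximum. We can therefore choose $y_1,y_2,\ldots$ recursively, with increasing norms, so that

$$
P_\ell\{\|y_{k+1}\|\le\operatorname{rad}C<\infty\}\le\eta\qquad\text{whenever }\max\ell=k,
$$

with the convention $\max\varnothing=0$.

Put $f(\ell)=P_\ell\{Z'\in G,\ \operatorname{rad}C<\infty\}\in[0,\kappa]$. Ramsey's theorem states that every finite coloring of the $j$-element subsets of an infinite set is constant on the $j$-element subsets of some infinite subset. Color $\ell$ by $f(\ell)$ rounded to precision $\eta$, and apply the theorem for each $j\le n$. We obtain an infinite set on whose subsets

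$$
|f(\ell)-f_{|\ell|}|\le\eta
$$

for constants $f_j\in[0,\kappa]$.

Now give each label, including the new one, an independent level drawn uniformly from the first $m$ elements of this infinite set. A label in $G$ of level $k$ receives the response $y_k$.

Given $K$, the levels of the $K$ calibration labels in $G$ and of the new label are distinct except with probability at most $N^2/m$. If they are distinct, the new level is the largest with probability $1/(K+1)$. Consequently,

$$
\alpha\ge E\frac{f_K}{K+1}-2\eta-\frac{N^2}{m},\qquad
E\,\mathrm{Unb}\ge\kappa-Ef_K-\eta-\frac{N^2}m.\tag{9}
$$

Let $s=1/(2\sqrt\alpha)$ and $\lambda=nb+1+s$. Using $f_K\le1$ and $(z-s)_+\le z^2/(4s)$,

$$
f_K\le\frac{\lambda f_K}{K+1}+\frac{(K+1-\lambda)_+}{\lambda}
\le\frac{\lambda f_K}{K+1}+\frac{(K-nb)^2}{4s\lambda}.
$$

The last term has expectation at most $1/(4s)$. Insert this in (9), then let $m\to\infty$ and $\eta\to0$. The supremum of $E\,\mathrm{Unb}$ over outcome laws is at least

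$$
\kappa-\alpha\lambda-\frac1{4s}\ge\kappa-Bb-\alpha-\sqrt\alpha=u(B)-\alpha-\sqrt\alpha .\qquad∎
$$

### A.4 Coverage and adaptation of the band

Part (a) uses the leave-one-out symmetry underlying weighted conformal prediction (Tibshirani et al., 2019), followed by a convex-order comparison.

**Proof of Theorem 5(a).** Let $\mathcal F$ be generated by $(X_j,Y_j^0,Y_j^1)_{j\le N}$. Let $a_j$ be an arm with the larger potential score for unit $j$, with ties resolved by a fixed rule. Define

$$
S_j^*=S_j^{a_j},\qquad W_j^*=\frac{\mathbf 1\{A_j=a_j\}}{P(A_j=a_j\mid\mathcal F)}.
$$

Given $\mathcal F$, the $W_j^*$ are independent with mean one. By (6), $W_j^*\le\Omega_j$ and $W_j^*\le1/p(X_j)$.

The case that applies and the value of $B$ are symmetric functions of $X_1,\ldots,X_N$. Let $q_j$ be the finite threshold obtained when unit $j$ plays the role of the new unit. It is given by (4) in Case 1 and equals $\max_{i\ne j}S_i$ in Case 2. Let $\phi_j$ be the probability of using this threshold. Thus $\phi_j=1$ in Case 1 and $\phi_j=\min\{1,Bp(X_j)\}$ in Case 2. Neither $q_j$ nor $\phi_j$ depends on $A_j$.

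The band contains $\delta$ whenever $S_N^*\le\widehat q$. By conditional independence and symmetry,

$$
P(\delta\notin\widehat C)\le E\big[\phi_NW_N^*\mathbf 1\{S_N^*>q_N\}\big]
=\frac1N\,E\sum_{j\in J}\phi_jW_j^*,\tag{10}
$$

where $J=\{j:A_j=a_j,\ S_j>q_j\}$.

In Case 1, suppose that $J$ is nonempty, and let $j\in J$ have the smallest score. Every other $i\in J$ has $S_i>q_j$. So (4) gives

$$
\sum_{i\in J}W_i^*\le W_j^*+\big(B-1/p(X_j)\big)_+\le W_j^*\vee B .
$$

The sum in (10) is therefore at most $B\vee\max_jW_j^*$.

In Case 2, $J$ has at most one element. The sum is then at most $\max_j\phi_jW_j^*$.

Both bounds are convex in each $W_j^*$. Among variables in $[0,1/p(X_j)]$ with mean one, $\widetilde W_j$ maximizes the expectation of every convex function. Condition on $\mathcal F$ and replace each $W_j^*$ by $\widetilde W_j$ in turn.

In Case 1 the resulting bound is $\widetilde E(\widetilde M\vee B)$. In Case 2 it is $\widetilde E(\widetilde M\wedge B)$, because $\phi_j\widetilde W_j=\widetilde W_j\wedge B$. Both equal $N\alpha$, so (10) is at most $\alpha$. ∎

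**Proof of Theorem 5(b).** If $\alpha-\varepsilon<\alpha_n^*$, choose $B_0$ with $\alpha_n(B_0)=\alpha-\varepsilon$. Otherwise set $B_0=\infty$. Let

$$
\Xi=\widetilde E\max_{i\le n}(\widetilde W_i\wedge B_0).
$$

This is a function of $X_1,\ldots,X_n$, and $E\Xi\le N(\alpha-\varepsilon)$.

Let $\Xi_i$ be the same quantity with unit $i$ omitted. Since $\widetilde E\widetilde W_i=1$, we have $0\le\Xi-\Xi_i\le1$. Deleting one entry of a nonnegative list changes its maximum only when that entry is the unique maximum. Hence $\sum_i(\Xi-\Xi_i)\le\Xi$.

For functions of independent variables with these two properties, the self-bounding inequality (Boucheron et al., 2013, Theorem 6.12) gives

$$
P(\Xi\ge E\Xi+t)\le\exp\Big\{-\frac{t^2}{2E\Xi+2t/3}\Big\},\qquad t>0 .
$$

Take $t=N\alpha-1-E\Xi\ge N\varepsilon-1$. The denominator is at most $2N\alpha$, so $\Xi\le N\alpha-1$ with the stated probability.

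On this event, $\widetilde E(\widetilde M\wedge B_0)\le\Xi+1\le N\alpha$ for every new covariate value $x$. Either Case 1 applies, or Case 2 applies with $B\ge B_0$. If $B_0=\infty$, only Case 1 is possible.

The probability of an unbounded band at $x$ is thus at most $\{1-B_0p(x)\}_+$. Integrating over $x$ gives $\mathrm{Unb}\le u(B_0)=U_n(\alpha-\varepsilon)$. ∎

### A.5 Calibration rate

**Proof of Theorem 6(a).** Put

$$
\widehat R(q)=\frac1N\sum_{i\le n}\Omega_i\mathbf 1\{S_i>q\},\qquad
\Delta=\sup_q|\widehat R(q)-R(q)|.
$$

Then $E\widehat R=(n/N)R$. Symmetrize, order the scores, and apply Doob's $L^2$ inequality to the resulting partial sums. This gives $E\Delta\le4\sigma_n+2/N\le6\sigma_n$.

In Case 1, $N\alpha-\widehat m\le B\le N\alpha$, so $\widehat R(\widehat q)\le\alpha$. If $\widehat q>0$, minimality in (4) and the absence of ties give

$$
N\widehat R(\widehat q)\ge B-\{p(X_N)^{-1}\wedge N\}-\max_{i\le n}\Omega_i .
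$$

If $\widehat q=0$, then $R(\widehat q)=2>\alpha$. In Case 2, $\widehat R(\widehat q)=0$ and $\alpha<\widehat m/N$. In every case,

$$
|R(\widehat q)-\alpha|\le\Delta+\frac{\widehat m+\{p(X_N)^{-1}\wedge N\}+\max_{i\le n}\Omega_i}{N}.
$$

Both $E\widehat m=EM$ and $E\max_i\Omega_i$ are at most $N\sigma_n$. For the remaining term let $\Sigma=(\sum_{i\le N}W_i^2)^{1/2}$, and interpret $0/0$ as zero. By symmetry and Jensen's inequality,

$$
N\sigma_n\ge E\Sigma\ge N\,E\frac{W_1^2}{\sum_iW_i}\ge N\,E\frac{W_1^2}{W_1+N}
\ge\tfrac12E\{W_1(W_1\wedge N)\}=\tfrac12E\{p(X)^{-1}\wedge N\}.
$$

Adding the four bounds gives $10\sigma_n$.

Finally, $\sigma_n\le t/\sqrt N+E[\Omega\mathbf 1\{\Omega>t\}]$ for every $t>0$. Since $E\Omega=2$, it follows that $\sigma_n\to0$. ∎

**Proof of Theorem 6(b).** If $P(W>0)\le1/(2N)$, set $g\equiv1/2$. Otherwise choose $t>0$ with $E\{(W/t)\wedge1\}^2=1/(2N)$, and set

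$$
g(x)=\tfrac12\min\{1,1/(tp(x))\}.
$$

In either case $E\{p(X)g(X)^2\}\le1/(8N)$. Put $D=2Eg(X)$ and $d=\alpha D/4\le\alpha/4$.

Let the score of the arm other than $a_*(x)$ be uniform on $[0,1]$. Give the score of arm $a_*(x)$ one of the two densities $1\pm g(x)\psi(s)$ on $[1,2]$. Here $\psi=1$ on the top interval of length $\alpha/2$, $\psi=-1$ on the bottom interval of that length, and $\psi=0$ elsewhere.

For $q\in[1+\alpha/2,\,2-\alpha/2]$ we have $R_\pm(q)=2-q\pm d$. For all other $q$, both $R_+(q)$ and $R_-(q)$ are at least $d$ away from $\alpha$. Thus, for every $q\in[0,\infty]$,

$$
|R_+(q)-\alpha|+|R_-(q)-\alpha|\ge2d .
$$

The squared Hellinger distance between the two laws of one observation satisfies

$$
\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le2\alpha E(pg^2)\le\frac1{8N}.
$$

The total variation distance between the two samples is therefore at most $1/2$. Under one of the two laws, $E|R(\check q)-\alpha|\ge d/2=\alpha D/8$.

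It remains to show that $\sigma_n\le8D$. If $g\equiv1/2$ by the first choice, then $D=1$ and $\sigma_n\le2$. Otherwise $D=E[W\{(W/t)\wedge1\}]$, and so

$$
D\ge\frac t{2N},\qquad D\ge E[W\mathbf 1\{W>t\}],\qquad E[W^2\mathbf 1\{W\le t\}]\le\frac{t^2}{2N}.
$$

Splitting the weights at $t$ gives

$$
E\Sigma\le t+ND\le3ND,\qquad 1=EW\le D+\frac t{\sqrt{2N}}\le D(1+\sqrt{2N}).
$$

The weights of the more likely arm are at most two. Hence $\sigma_n\le E\Sigma/N+2/\sqrt N\le8D$. ∎
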